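# The Exact Cost of Beating a Deployed Baseline with Two-Phase Model Development

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase model development, $K$ candidate models are selected offline, and $T$ online observations decide which one replaces the deployed baseline. Komiyama, Malkomes, Cheng and McCourt bounded the probability that the replacement is no better than the baseline. Their bound deteriorates with $K$ and is $\exp(-\tilde\Theta(\sqrt T))$ at its best. We give an online procedure whose failure exponent adds up the information from all improving candidates and does not deteriorate with $K$. When the region of improvement is small, the exponent is $T$ times the average Kullback–Leibler divergence by which the models exceed the baseline, and this constant is optimal. For Lipschitz performance functions, we also determine to first order the budget needed for failure probability $\delta$. It is $(\sqrt{\log(1/\delta)}+\sqrt\ell)^2/I$, where $I$ is an explicit integral and $\ell$ is the logarithm of the number of possible scales. The procedure does not use the baseline, the Lipschitz constant, the size of the improvement, or $\delta$.

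## 1 Introduction

Offline metrics predict deployed performance imperfectly. Komiyama et al. (2022) therefore proposed passing $K$ diverse models to an online test of $T$ rounds. Suppose that the best candidate exceeds the baseline by $D$. Their Theorem 2 then bounds the probability of deploying a model that is no better than the baseline by

$$\frac{\pi^2T^2}{6K}\exp\left(-\frac{TD^2}{8K}\right).\tag{1}$$

(This solves the condition of that theorem for its confidence parameter. Their Remark 6 reports an exponent four times as large.) The probability that $K$ random candidates contain no improvement is $e^{-\Theta(K)}$. Balancing the two risks gives $K=\tilde\Theta(\sqrt T)$ and failure probability $\exp(-\tilde\Theta(\sqrt T))$.

The bandit literature improves on (1) in several ways. Median elimination removes the prefactor (Even-Dar et al., 2006). Hassidim et al. (2020) reduce the budget to $(1+o(1))K\log(1/\delta)/(2D^2)$ when $K$ is large relative to $1/\delta$. Zhao et al. (2023) show that Sequential Halving (Karnin et al., 2013) benefits from having many good arms, with logarithmic losses in the exponent. Jourdan et al. (2026) give anytime bounds for a known threshold. If candidates are drawn independently and their positions are ignored, the optimal worst-case failure probability is $\exp(-\Theta(T/\log^2T))$ (Gong & Sellke, 2023, building on Grossman & Moshkovitz, 2016).

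The positions of the candidates matter when performance is Lipschitz. If the relevant scale is known, a fixed grid gives an exponent linear in $T$, although the usual reduction to the best grid point loses a constant factor. If it is unknown, the methods of Grill et al. (2015) and Bartlett et al. (2019) adapt to it with polylogarithmic losses. Zhao (2026) studies the different problem in which the answer must be certified.

This article determines the leading constants for the two-phase problem.

- Theorem 1 applies to arbitrary candidates. When improving candidates are rare, it replaces $D^2/8$ in (1) by a sum of divergences over all of them. Proposition 1 shows that the resulting exponent is optimal for small regions of improvement of any shape.
- Theorems 2 and 3 give matching bounds on the budget, with the exact leading constant. They cover all small $\delta$, from a fixed value down to values exponentially small in $T$.

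## 2 A two-phase strategy for large candidate sets

We use the setting of Komiyama et al. (2022). The satisfactory region $\mathcal S\subset\mathbb R^d$ is compact, with volume $V>0$. A model $x\in\mathcal S$ has online performance $y(x)\in[0,1]$, and each pull of $x$ returns an independent Bernoulli reward with mean $y(x)$. After at most $T$ pulls, a model $x^{(T)}$ is deployed. *Failure* is the event $y(x^{(T)})\le y_0$, where $y_0\in(0,1)$ is the baseline.

We write $\mathrm{kl}(p,q)$ for the Bernoulli divergence. We set $\mathrm{kl}_+(p,q)=\mathrm{kl}(p,q)$ if $q>p$, and $\mathrm{kl}_+(p,q)=0$ otherwise.

The strategy is closest to that of Hassidim et al. (2020), who also spend nearly the whole budget on a first screening round. Retesting one finalist per scale follows Bartlett et al. (2019). Weighted scans over several scales are familiar from nonparametric testing (Dümbgen & Spokoiny, 2001).

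### 2.1 Offline development phase

The offline phase supplies candidates $x_1,\dots,x_K\in\mathcal S$. Our theorems condition on them, so they may come from Constraint Active Search, a determinantal point process, independent sampling, or any other method. Theorem 1 places no requirement on them. Theorem 2 requires a small *fill distance*

$$\rho=\max_{x\in\mathcal S}\min_i|x-x_i|.$$

### 2.2 Online development phase

Algorithm 1 screens the candidates, forms lists of promising ones, and extracts a finalist from each list. A ladder of pairwise matches then selects the output. Every step uses fresh pulls, and ties are broken arbitrarily.

**Algorithm 1** Screening, halving and ladder

```
Require: candidates, budget T, reserve η in (0,1/2),
         counts n_i with sum at most (1−η)T.
1. Pull each candidate x_i exactly n_i times.
2. From these rewards, form lists numbered h = 1, 2, ...
3. Run halving on list h to obtain a finalist z_h.
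4. Make z_T the holder. For h = T−1, ..., 1:
       pull the holder and z_h, floor(ηT/(8h²)) times each;
       the one with the larger total becomes the holder.
5. Output the holder.
```

*Halving* repeatedly samples the surviving entries of a list equally and keeps the better half, rounded up. Repeated entries count as separate arms. Appendix A gives two schedules for it, called even and geometric.

The lists are built from partitions of the candidates. Let $\mathcal P_0$ consist of singletons. For $j\ge1$, let $\mathcal P_j$ group the candidates by dyadic cubes of side $2^{-j}$. A part that received screening pulls is called a *cluster*.

For integers $j,k\ge0$, the *prefix list* $(j,k)$ is formed as follows.

1. Rank the $N$ clusters of $\mathcal P_j$ by decreasing empirical mean.
2. Lay them end to end in this order, each with length equal to its number of pulls.
3. Cut at length $M=2^{-k}\sum_in_i$. A cluster with length $l$ before the cut contributes $\lceil Nl/M\rceil$ copies of one of its candidates.

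The list has at most $2N$ entries. Prefix lists are numbered in order of $j+k$, and list $h$ uses even halving with budget $\lfloor\eta T/(8h^2)\rfloor$. These lists use at most $\eta T/4$ pulls, and the ladder uses at most $\eta T/2$.

For Theorem 2, Appendix C specifies the counts $n_i$ and spends the remaining $\eta T/4$ pulls on additional *window lists*. These alternate with the prefix lists in the numbering. In both versions, prefix list $(j,k)$ has number at most $2(j+k+1)^2$.

## 3 Theoretical analysis of the strategy

### 3.1 Theoretical analysis of the candidate set

We use the first two assumptions of Komiyama et al. (2022). Their third assumption, on the shape of $\mathcal S$, is not needed.

**Assumption 1.** (Lipschitz continuity) $|y(x)-y(x')|\le L|x-x'|$ for all $x,x'\in\mathcal S$.

**Assumption 2.** (Existence of improvement) Some $x^*\in\mathcal S$ has $y(x^*)\ge y_0+D$, where $D>0$.

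Let $\mathcal F(L,D)$ be the class of such functions, and let $r=D/L$.

**Remark 1.** (Small fill distance) Choose each new candidate as far as possible from the previous ones. The first $K$ candidates are then $\rho$-separated, so comparing volumes gives $\rho=O(K^{-1/d})$. This rule uses neither $L$ nor $D$.

### 3.2 Theoretical analysis of the online phase

For $\Delta\in(0,1)$, define

$$g_\Delta(x)=\mathrm{kl}_+\big(y_0+4\Delta,\;y(x)-\Delta\big).$$

This function increases to $\mathrm{kl}_+(y_0,y(x))$ as $\Delta\downarrow0$. The parameter $\Delta$ appears only in the analysis.

**Theorem 1.** (Probability of improvement for arbitrary candidates) Suppose that $\mathcal P_j$ has $N$ clusters and that $y$ varies by at most $\Delta$ within each. Let $\kappa\ge\max\{\Delta^2,\max_ig_\Delta(x_i)\}$, and put

$$E=\sum_{i=1}^Kn_i\,g_\Delta(x_i),\qquad\Lambda=1+j+\log\frac{N\kappa}{\Delta^2}.$$

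Then Algorithm 1 satisfies

$$\mathbb P\big[y(x^{(T)})\le y_0\big]\le C\,36^N\exp\left(-\min\left\{(1-\eta)E,\;\frac{c\,T\Delta^4}{\kappa\Lambda^{10}}\right\}\right),$$

where $c,C>0$ depend only on $\eta$.

The proof is in Appendix B.

**Remark 2.** (Comparison with (1)) The choice $j=0$ is valid for every $\Delta$ and needs no smoothness. With equal counts, small $\eta$ and $\Delta$, and large $T$, the first term of the minimum is close to

$$\frac TK\sum_i\mathrm{kl}_+(y_0,y(x_i)).$$

By Pinsker's inequality, the best candidate alone contributes at least 16 times the exponent in (1). The second term decreases only polylogarithmically in $K$. Under Assumption 1, we may instead take $2^{-j}$ of order $\Delta/L$. Then $N$ and $\Lambda$ are bounded independently of $K$ and $T$.

In the lower bounds, a *strategy* is any randomized adaptive procedure. It may know $y_0$, and it may pull or output any point of $\mathcal S$.

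**Proposition 1.** (Lower bound for any shape) Let $f:\mathbb R^d\to[0,1-y_0)$ be continuous with compact support. Let $\mathcal Z\subset\mathbb R^d$ have finite positive volume. If a strategy fails with probability at most $\delta$ on $y_0+f(\cdot-z)$ for every $z\in\mathcal Z$, then

$$\left(1-\frac{\mathrm{Vol}\{f>0\}}{\mathrm{Vol}(\mathcal Z)}\right)\log\frac1\delta\le\frac T{\mathrm{Vol}(\mathcal Z)}\int\mathrm{kl}(y_0,y_0+f(x))\,dx+\log2.$$

This is a standard change of measure, given in Appendix E. Degenne (2023) proves a related bound for finitely many arms. Remark 6 shows that Proposition 1 matches Theorem 1.

Because of the factor $36^N$, Theorem 1 is informative only for large budgets. The next result also covers moderate budgets. Define

$$I(L,D)=\frac1V\int_{\mathbb R^d}\mathrm{kl}\big(y_0,\,y_0+(D-L|x|)_+\big)\,dx,\qquad\ell=\log\log\big(e+\min\{1/r,1/D\}\big).$$

With $v_d$ the volume of the unit ball, we have, as $D\to0$,

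$$I(L,D)\sim\frac{v_d\,D^{d+2}}{(d+1)(d+2)\,y_0(1-y_0)\,L^d\,V}.$$

**Theorem 2.** (Sufficient budget) Fix $\varepsilon\in(0,1/4)$. There are constants $c,C>0$, depending only on $\varepsilon$ and $\mathcal S$, for which the following holds. Suppose that $\varepsilon\le y_0<y_0+D\le1-\varepsilon$, $r\le c$ and $\rho\le cr$. If $\delta\in(0,1)$ and

$$T\,I(L,D)\ge(1+\varepsilon)\left(\sqrt{\log(1/\delta)}+\sqrt\ell\right)^2+C,\tag{2}$$

then the version of Algorithm 1 in Appendix C fails with probability at most $\delta$ on every $y\in\mathcal F(L,D)$. That version depends only on $\varepsilon$, $\mathcal S$, $T$ and the candidates.

The proof is in Appendix D.

**Theorem 3.** (Necessary budget) Fix $\varepsilon\in(0,1/4)$. There is $c>0$, depending only on $\varepsilon$ and $\mathcal S$, for which the following holds. Consider $n\ge1$ classes $\mathcal F(L_i,D_i)$ with $\varepsilon\le y_0<y_0+D_i\le1-\varepsilon$. Suppose that their radii $r_i=D_i/L_i$ satisfy $r_1\le c$ and $r_{i+1}\le r_i/2$. If one strategy fails with probability at most $\delta\le c$ throughout these classes, then

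$$T\max_iI(L_i,D_i)\ge(1-\varepsilon)\left(\sqrt{\log(1/\delta)}+\sqrt{\log n}\right)^2.$$

The proof is in Appendix E.

**Remark 3.** (The two budgets match) Fix a sufficiently small $r_1$ and take $r_i=2^{1-i}r_1$. Choose the $D_i$ so that all the $I(L_i,D_i)$ equal one small number $I$. Each class then has $\ell\le\log n+O(1)$. For all sufficiently small $\delta$, uniformly in $n$, the least budget that serves these classes is therefore

$$(1\pm O(\varepsilon))\,\frac{\big(\sqrt{\log(1/\delta)}+\sqrt{\log n}\big)^2}{I}.$$

The case $n=1$ shows that, when $\log(1/\delta)\gg\ell$, knowing $y_0$, $L$ and $D$ saves nothing to first order.

**Remark 4.** (Magnitude of improvement) Algorithm 1 never uses $y_0$. Theorems 1 and 2 therefore apply to the same run at every admissible threshold. They bound the lower tail of $y(x^{(T)})$, and no pulls are needed to estimate an unknown baseline.

### 3.3 Consequences for the choice of K

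Write $\langle g\rangle=V^{-1}\int_{\mathcal S}g$ and $I(y)=\langle\mathrm{kl}_+(y_0,y)\rangle$.

**Corollary 1.** (Both phases combined) Let Assumption 1 hold, fix $\Delta\in(0,1)$, and use equal counts $n_i=n=\lfloor(1-\eta)T/K\rfloor\ge1$. Put $\kappa=\max\{\Delta^2,\max_{\mathcal S}g_\Delta\}$ and

$$b=\frac{c\,\Delta^4}{\kappa\log^{10}((2+L)/\Delta)},$$

where $c>0$ depends only on $\eta$ and $\mathcal S$.

(i) If the candidates are independent and uniform on $\mathcal S$, then

$$\mathbb P\big[y(x^{(T)})\le y_0\big]\le C'\left(\big\langle e^{-(1-\eta)ng_\Delta}\big\rangle^K+e^{-bT}\right),$$

where $C'$ does not depend on $K$ or $T$.

(ii) If the candidates are deterministic, their empirical distribution converges to the uniform distribution on $\mathcal S$, and $K=o(T)$, then

$$\liminf_{T\to\infty}-\frac1T\log\mathbb P\big[y(x^{(T)})\le y_0\big]\ge\min\{(1-\eta)^2\langle g_\Delta\rangle,\;b\}.$$

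The proof is in Appendix B.

**Remark 5.** (No trade-off at $\sqrt T$) For a fixed total $nK$, the bound in (i) is nonincreasing in $K$, by monotonicity of power means. For large $n$, its first term approaches the probability that no candidate lies in $\{g_\Delta>0\}$. With $K=\lfloor(1-\eta)T\rfloor$, the bound is $e^{-\Omega(T)}$ whenever $\{y>y_0\}$ has positive volume. Using the positions of the candidates thus gives a better rate than the $\exp(-\Theta(T/\log^2T))$ available without them.

For Theorem 2, Remark 1 shows that $K=O((L/D)^d)$ well-spread candidates suffice. Additional candidates never weaken that guarantee.

**Remark 6.** (Optimality of $I(y)$) Suppose that the boundary of $\mathcal S$ has volume zero. Fix a nonzero Lipschitz profile $f$ as in Proposition 1. Consider $y(x)=y_0+f((x-z)/t)$, with $z$ ranging over the set $\mathcal Z$ of shifts for which the support lies in $\mathcal S$.

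As $t\to0$, we have $\mathrm{Vol}(\mathcal Z)\to V$, so Proposition 1 limits the worst-case exponent per pull to $(1+o(1))I(y)$. In (ii), $\langle g_\Delta\rangle$ is of order $t^d$, whereas $b$ is of order $\log^{-10}(1/t)$. The first term is therefore the minimum. Finally, $\langle g_\Delta\rangle/I(y)$ does not depend on $t$ and tends to one as $\Delta\to0$. The two bounds agree up to the factor $(1-\eta)^2$, and $\eta$ is arbitrary.

## 4 Worked example

Take $\mathcal S=[0,1]$ and $y_0=1/2$, with $D$ and $D/L$ small. An evenly spaced grid of $K$ candidates contains one with improvement at least $D-L/(2K)$. A bound based only on this candidate is optimized at $K\approx3L/(2D)$.

The table gives the leading-order budgets that follow from each guarantee. We take $\ell\ll\log(1/\delta)\ll\log(L/D)$, and we ignore the prefactor in (1).

| Method | Needs $L/D$ | Budget, in units of $LD^{-3}\log(1/\delta)$ |
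|---|---|---|
| Best grid with bound (1) | yes | $27$ |
| Best grid with Hassidim et al. (2020) | yes | $27/16$ |
| Theorem 2 | no | $3/4$ |
| Lower bound for every strategy | – | $3/4$ |

The gain from $27/16$ to $3/4$ comes from pooling evidence across the whole region of improvement.

## 5 Conclusion

When the region of improvement is small, the optimal failure exponent of two-phase development is governed by the total divergence of that region from the baseline. One procedure attains this exponent, and attains the optimal first-order budget over Lipschitz classes, without knowing the parameters of the problem.

Several questions remain. We have not determined the exact constant when the region of improvement is a large fraction of $\mathcal S$. The lower bounds concern the worst location of that region on a flat background, and functions far below the baseline elsewhere can be easier. The secondary constants are also large, especially the number of window lists, and we make no claim about empirical performance.

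## A Halving and the ladder

We use the following inequality of Hoeffding (1963). Let $t$ independent $[0,1]$-valued variables have average mean $\mu$, and let $\theta<\mu$. Their average is at most $\theta$ with probability at most $e^{-t\,\mathrm{kl}(\theta,\mu)}\le e^{-2t(\mu-\theta)^2}$. The analogous bound holds for the upper tail.

Consider a list of $n$ entries with budget $t$. Round $k=0,1,\dots$ of halving has $m_k=\lceil n/2^k\rceil\ge2$ survivors, and there are $R=\lceil\log_2n\rceil$ rounds. Each survivor is pulled $t_k$ times, where

- $t_k=\lfloor t/(Rm_k)\rfloor$ in the *even* schedule;
- $t_k=\lfloor(3/2)^kt/(8n)\rfloor$ in the *geometric* schedule.

Both respect the budget, the second because $m_k\le2n/2^k$. A round without pulls keeps an arbitrary half, and the bounds below are trivial for such a round.

Part (a) of the next lemma follows the idea of Zhao et al. (2023). Part (b) is median elimination with a fixed budget.

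**Lemma 1.** Let $\Delta\in(0,1]$.

(a) Suppose that at least $pn$ entries have mean at least $a$. Even halving returns a mean below $a-\Delta$ with probability at most $6^n\exp\big(-pt\Delta^2/(16\log_2^3(2n))\big)$.

(b) Geometric halving returns a mean more than $\Delta$ below the best with probability at most $28\exp(-t\Delta^2/(1600n))$.

*Proof.* Assume $n\ge2$.

(a) Call an entry *$k$-good* if its mean is at least $a-k\Delta/R$. Call it *inaccurate* in a round if its empirical mean errs by more than $\Delta/(2R)$. Suppose that at least a fraction $p/2$ of the survivors in round $k$ are $k$-good, and that fewer than $pm_k/8$ are inaccurate.

If every accurate $k$-good entry survives, then at least $3pm_k/8$ of the $m_{k+1}\le2m_k/3$ survivors are $k$-good. Otherwise an accurate $k$-good entry is eliminated, and every accurate survivor is $(k+1)$-good. In either case, at least a fraction $p/2$ of the next survivors are $(k+1)$-good.

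A union bound over subsets shows that at least $pm_k/8$ entries are inaccurate with probability at most

$$4^{m_k}e^{-pm_kt_k\Delta^2/(16R^2)}\le5^{m_k}e^{-pt\Delta^2/(16R^3)}.$$

Summing over rounds proves (a).

(b) Let $\Delta_k=0.1(0.9)^k\Delta$, so that $\sum_k\Delta_k=\Delta$. Suppose that the best surviving mean drops by more than $\Delta_k$ in round $k$. Then either the best entry is underestimated by at least $\Delta_k/2$, or at least half of the entries are overestimated by that much. By the Hoeffding and Markov inequalities, this has probability at most

$$3e^{-t_k\Delta_k^2/2}\le5e^{-x(1+k/5)},\qquad x=\frac{t\Delta^2}{1600n}.$$

For $x\ge1$, the sum over $k$ is at most $28e^{-x}$. For $x<1$, the claim is trivial. □

**Lemma 2.** For $\Delta\in(0,1]$ and every $h$, conditionally on the finalists,

$$\mathbb P\big[y(x^{(T)})<y(z_h)-\Delta\big]\le3\exp\big(-\eta T\Delta^2/(8h^5)\big).$$

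*Proof.* The bound exceeds one if $h\ge T$. Otherwise, the event requires one of the matches $h,\dots,1$ to be won by an arm that is worse by more than $\Delta/h$. By Hoeffding's inequality, this has probability at most $eh\exp(-\eta T\Delta^2/(8h^4))$. A probability is at most its own $h$-th root, and $(eh)^{1/h}\le e$. □

## B Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assume $E>0$ and put $\theta=y_0+4\Delta$. For a cluster $Q$, let $n_Q$ be its number of pulls, $\mu_Q$ the average of their means, and $\hat\mu_Q$ its empirical mean. Let $E_Q=\sum_{x_i\in Q}n_ig_\Delta(x_i)$.

Every candidate in $Q$ has $y(x_i)-\Delta\le\mu_Q$. Hence $E_Q\le n_Q\mathrm{kl}_+(\theta,\mu_Q)$, and

$$\mathbb P[\hat\mu_Q<\theta]\le e^{-E_Q}.$$

Call $Q$ *poor* if $\mu_Q\le\theta-\Delta$. A poor cluster has $E_Q=0$ and $\mathbb P[\hat\mu_Q\ge\theta]\le e^{-2n_Q\Delta^2}$. Every candidate in any other cluster has mean greater than $y_0+2\Delta$.

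The clusters are independent. By a union bound over sets of clusters, both of the following hold except with probability $2^{N+1}e^{-(1-\eta)E}$:

$$\sum_{Q:\hat\mu_Q\ge\theta}E_Q\ge\eta E,\qquad\sum_{Q\text{ poor}:\,\hat\mu_Q\ge\theta}n_Q\le\frac E{2\Delta^2}.\tag{3}$$

Condition on screening data that satisfy (3). The clusters with $\hat\mu_Q\ge\theta$ form a prefix of the ranking, of some length $M_\theta$. Since $E_Q\le\kappa n_Q$, the clusters in this prefix that are not poor have total length at least $\eta E/\kappa$. Their share of the prefix is therefore at least

$$\frac{\eta/\kappa}{\eta/\kappa+1/(2\Delta^2)}\ge\frac{\eta\Delta^2}\kappa=:p.$$

Choose $k$ so that the cut $M$ of list $(j,k)$ satisfies $M/2<M_\theta\le M$. Then $2^k\le T\kappa/(\eta E)$. The list has at most $2N$ entries, and at least $pN/2$ of them have mean greater than $y_0+2\Delta$.

Apply Lemma 1(a) and Lemma 2, each with tolerance $\Delta$, using $h\le2(j+k+1)^2$ and $\kappa\ge\Delta^2$. The conditional failure probability is at most

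$$C\,36^N\exp\left(-\frac{c_1T\Delta^4}{\kappa(\Lambda+k)^{10}}\right),\tag{4}$$

where $c_1>0$ depends only on $\eta$.

It remains to remove $k$. Put $B=T\Delta^4/(\kappa\Lambda^{10})$ and $x=\min\{c,E/B\}$, with $c<1$ to be chosen. Then $2^k\le(\kappa/\Delta^2)^2\Lambda^{10}/(\eta x)$, so $\Lambda+k\le C_1\Lambda\log(e/x)$. For small enough $c$, every $x\le c$ satisfies

$$\frac{c_1}{(C_1\log(e/x))^{10}}\ge x.$$

The exponent in (4) is thus at least $xB=\min\{cB,E\}$. Adding the probability that (3) fails completes the proof. □

*Proof of Corollary 1.* Take the least $j\ge1$ with $L\sqrt d\,2^{-j}\le\Delta$. Then $N=O((1+L/\Delta)^d)$. Since $g_\Delta\le\log(1/\Delta)$, we also have $\Lambda=O(\log((2+L)/\Delta))$. Theorem 1 bounds the failure probability, given the candidates, by $C'(e^{-(1-\eta)E}+e^{-bT})$.

Taking the expectation over independent candidates gives (i). In (ii), continuity of $g_\Delta$ gives $E/T\to(1-\eta)\langle g_\Delta\rangle$. □

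## C Screening design and window lists

The reserve $\eta\in(0,1/8)$ depends only on $\varepsilon$ and $d$, and is fixed in Appendix D. Let $m$ be a power of two with $m\ge\max\{24\sqrt d,1/\varepsilon\}/\eta$.

Let $\mathcal S^+$ be the closed $\sqrt d\,2^{-j_0}$-neighborhood of $\mathcal S$. Since $\mathcal S$ is compact, we can choose $j_0\ge1$ so that

$$\big(1+(2m^2)^d\big)\,\mathrm{Vol}(\mathcal S^+\setminus\mathcal S)\le\eta V.\tag{5}$$

Let $J$ be the largest integer with $T(2^{-J}/m)^d\ge V/\eta$. If $J<j_0$, output any candidate. Condition (2) excludes this case.

**Windows.** For $j_0\le j\le J$, a *window* of level $j$ is a half-open cube of side $2^{-j}$ that has corners in $2^{-j-1}\mathbb Z^d$ and meets $\mathcal S$. The windows of a level split into $2^d$ shift classes of disjoint cubes. Each class has at most $2V2^{jd}$ members, because all windows lie in $\mathcal S^+$.

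Each window is divided into $m^d$ dyadic *blocks* of side $2^{-j}/m$. It is *solid* if all its blocks meet $\mathcal S$, and *porous* otherwise. Porous windows receive extra pulls, which allows for an irregular boundary.

**Design.** A *cell* is a dyadic cube of side $2^{-J}/m$. Pulling a cell means pulling the candidate nearest to its center. Put

$$\nu=\left\lfloor(1-2\eta)\frac TV\left(\frac{2^{-J}}m\right)^d\right\rfloor\ge(1-3\eta)\frac TV\left(\frac{2^{-J}}m\right)^d.$$

A cell contained in some porous window is pulled $m^d\nu$ times. Every other cell contained in a window is pulled $\nu$ times.

To check the budget, choose in each porous window a block disjoint from $\mathcal S$. Its concentric dilation by $2m$ covers the window. The maximal chosen blocks are disjoint subsets of $\mathcal S^+\setminus\mathcal S$, and their dilations cover all porous windows. The union of the porous windows therefore has volume at most $(2m)^d\mathrm{Vol}(\mathcal S^+\setminus\mathcal S)$. By (5), screening uses at most $(1-2\eta)(1+\eta)T\le(1-\eta)T$ pulls.

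**Lists.** For a small constant $\gamma$, fixed in Appendix D, put

$$w_j=\big(1+\min\{j-j_0,J-j\}\big)^{-1-\eta},\qquad q_j=\lceil\gamma w_j2^{jd}\rceil.$$

There is one window list for each level $j$, shift class, type (solid or porous), and weight vector $\phi\in\{0,\dots,m\}^{m^d}$. It is formed as follows.

1. Score each window of that level, class and type by $\sum_k\phi_kY_k$, where $Y_k$ is the total reward in its $k$-th block. Solid windows use only the first $\nu$ pulls of each cell.
2. Keep the $q_j$ windows with the highest scores, or all of them if there are fewer.
3. For each kept window, group the candidates pulled for it by dyadic cubes of side $2^{-j}/m$. Add one representative of each group to the list.

Each level has at most $B_0=2^{d+1}(m+1)^{m^d}$ nonempty lists. They are numbered in order of level, so a list of level $j$ has number at most $2B_0j$. It uses geometric halving with budget $\lfloor\beta w_jT\rfloor$, where $\beta=\eta/(8B_0(1+1/\eta))$. Since $\sum_jw_j\le2(1+1/\eta)$, these budgets total at most $\eta T/4$.

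## D Proof of Theorem 2

Put $s=TI(L,D)$ and $a=\log(1/\delta)$. Condition (2) gives $s\ge\max\{a,\ell,C\}$. We fix the constants in the order $\eta,\gamma,c,C$. In Steps 1–3, the constants in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$ and $d$. In particular,

$$s\asymp TD^2r^d/V.\tag{6}$$

**Step 1: the relevant window.** Choose $j$ with $4r\le2^{-j}<8r$. Taking $c$ small makes $j$ as large as we need, and taking $C$ large gives $j\le J$ by (6). Some window $Q^*$ of level $j$ contains the open ball of radius $r$ around $x^*$.

Let $\omega=\sqrt d\,2^{-j}/m$ be the diameter of a block. Then $3L\omega\le\eta D$, and $\rho\le\omega$ for small $c$.

For block $k$ of $Q^*$, let $F_k$ be the supremum of $D-L|x-x^*|$ over the block. If the block meets $\mathcal S$, every candidate pulled for it lies within $3\omega$ of every point of the block. Each such candidate has mean at least

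$$y_0+F_k-\eta D.\tag{7}$$

Put $p=y_0+2\eta D$. Call a window of level $j$ *poor* if all candidates pulled for it have mean at most $p$. Any other window has a representative with mean greater than $y_0+\eta D$. The window $Q^*$ is not poor, by (7) applied to the block containing $x^*$.

Every candidate pulled for a window lies within two window diameters of it. Each window of level $j$ thus has at most $R_0=O(m^d)$ representatives.

**Step 2: a nearly optimal weight vector.** Take $m+1$ values from $p$ to $y_0+D$, equally spaced in log-odds and indexed by $0,\dots,m$. Consecutive values differ by at most $D/(4\varepsilon(1-\varepsilon)m)\le\eta D$. Let $p_k$ be the largest of these values not exceeding $\max\{p,y_0+F_k-\eta D\}$. Then $p_k\ge\max\{p,y_0+F_k-2\eta D\}$.

Both partial derivatives of $\mathrm{kl}$ are $O(D)$ on $[y_0,y_0+D]^2$. Hence, for every $x$ in block $k$,

$$\mathrm{kl}(p,p_k)\ge\mathrm{kl}\big(y_0,y_0+(D-L|x-x^*|)_+\big)-O(\eta D^2).$$

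Let $t$ be the number of pulls per block used in the score of $Q^*$. If $Q^*$ is solid, integrating over $Q^*$ and using (6) gives

$$t\sum_k\mathrm{kl}(p,p_k)\ge(1-O(\eta))s.\tag{8}$$

If $Q^*$ is porous, reset $p_k=p$ in every block except the one containing $x^*$. That block has the largest $p_k$, and $t$ is $m^d$ times as large as in the solid case, so (8) still holds.

In both cases, (7) shows that every pull in a block with $p_k>p$ has mean at least $p_k$. Let $\phi_k$ be the index of $p_k$. Consider the list with weights $\phi$ and with the level, class and type of $Q^*$.

For a window $Q$ scored in this list, let $G(Q)$ be the log-likelihood ratio of block means $(p_k)$ against the constant mean $p$. Because the log-odds are equally spaced, $G$ is an increasing affine function of the score.

**Step 3: the two error probabilities.** For $\lambda\in(0,1)$, put

$$\psi_\lambda(p,q)=-\log\big(p^{1-\lambda}q^\lambda+(1-p)^{1-\lambda}(1-q)^\lambda\big),\qquad\Psi=t\sum_k\psi_\lambda(p,p_k).$$

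The statistic $G$ is nondecreasing in each reward. For every poor $Q$ and every real $z$, Chernoff's bound therefore gives

$$\mathbb P[G(Q)\ge z]\le e^{-\lambda z-\Psi},\qquad\mathbb P[G(Q^*)<z]\le e^{(1-\lambda)z-\Psi}.\tag{9}$$

To bound $\Psi$, fix $q\in[p,y_0+D]$. Let $\Phi(x)$, for $x\in[0,1]$, be the Bernoulli log-partition function along the segment of log-odds from $p$ to $q$. Taylor's formula gives

$$\psi_\lambda(p,q)=\int_0^1\min\{x(1-\lambda),\lambda(1-x)\}\,\Phi''(x)\,dx,\qquad\mathrm{kl}(p,q)=\int_0^1(1-x)\,\Phi''(x)\,dx.$$

The function $\Phi''$ is proportional to the Bernoulli variance, so it varies by a factor $1+O(D)$. The first kernel has integral $\lambda(1-\lambda)/2$, and it equals $\lambda(1-x)$ for $x\ge\lambda$. These facts yield

$$\psi_\lambda(p,q)\ge\big(1-O(\min\{\lambda,D\})\big)\,\lambda(1-\lambda)\,\mathrm{kl}(p,q).\tag{10}$$

Set $u=\ell+3\eta s$ and $v=a+\eta s$, and choose $\lambda$ as follows.

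- If $D\le\sqrt\eta$, take $\lambda=\sqrt u/(\sqrt u+\sqrt v)$. Then $u/\lambda+v/(1-\lambda)=(\sqrt u+\sqrt v)^2$.
- If $D>\sqrt\eta$, take $\lambda=\sqrt\eta$. Here $\ell\le\log\log(e+\eta^{-1/2})\le\eta s$ for large $C$.

In both cases $\min\{\lambda,D\}\le\sqrt\eta$, and (2) gives

$$\frac u\lambda+\frac v{1-\lambda}\le\left(\frac1{1+\varepsilon}+O(\sqrt\eta)\right)s.$$

By (8) and (10), $\Psi\ge(1-O(\sqrt\eta))\lambda(1-\lambda)s$. We can therefore fix $\eta$ small enough that $\Psi\ge(1-\lambda)u+\lambda v$. With $z=u-v$, the two probabilities in (9) are at most $e^{-u}$ and $e^{-v}$, respectively.

**Step 4: the list contains an improvement.** We have $j\le\log_2(1/r)$. By (6) and the definition of $J$, the quantity $2^{(J-j)d}$ is at most a constant times $s/D^2$. Hence, for a constant $C_1$,

$$\log(1/w_j)\le(1+\eta)\big(\ell+\log\log(e+s)+C_1\big).$$

Let $N'\le2V2^{jd}$ be the number of windows scored in the list. For large $C$, it follows that $\log(eN'/q_j)\le\ell+2\eta s$. Since $w_j\ge j^{-2}$, taking $c$ small ensures

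$$2/\eta\le q_j\le2\gamma w_j2^{jd}.$$

Disjoint windows use different pulls, so their scores are independent. The probability that at least $q_j$ poor windows have $G\ge z$ is at most

$$\big(eN'e^{-u}/q_j\big)^{q_j}\le e^{-\eta sq_j}\le e^{-2s}.$$

Suppose that this does not happen and that $G(Q^*)\ge z$. Then either $Q^*$ is kept, or all $q_j$ kept windows have $G\ge z$. In both cases some kept window is not poor. Except with probability $e^{-v}+e^{-2s}$, the list thus contains a candidate with mean greater than $y_0+\eta D$.

**Step 5: the improvement is retained.** Apply Lemma 1(b) and Lemma 2, each with tolerance $\eta D/2$. The list has at most $R_0q_j$ entries, so the two exponents are at least

$$\frac{\beta\eta^2\,TD^22^{-jd}}{12800\,R_0\gamma}-1\qquad\text{and}\qquad\frac{\eta^3TD^2}{32(2B_0j)^5}.$$

By (6), the first is at least $2s-1$ for a sufficiently small constant $\gamma$. The second is at least $2s$ for small $c$, because $j^52^{-jd}\to0$.

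The total failure probability is at most $e^{-a-\eta s}+(4+28e)e^{-2s}$. Since $s\ge\max\{a,C\}$, this is at most $\delta$ for large $C$. □

## E Proofs of Proposition 1 and Theorem 3

Let $P_0$ be the law of the interaction when $y\equiv y_0$. In this appendix, $x_t$ is the point pulled in round $t$ and $X_t$ is its reward. We may assume that the strategy makes exactly $T\ge1$ pulls.

*Proof of Proposition 1.* Let $P_z$ be the law under $y_0+f(\cdot-z)$, and let $F_z=\{f(x^{(T)}-z)=0\}$ be its failure event. The chain rule and data processing give

$$\mathbb E_0\sum_t\mathrm{kl}\big(y_0,y_0+f(x_t-z)\big)=\mathrm{KL}(P_0,P_z)\ge P_0(F_z)\log(1/\delta)-\log2.$$

Average over $z\in\mathcal Z$. The left side is at most $T\int\mathrm{kl}(y_0,y_0+f)/\mathrm{Vol}(\mathcal Z)$. The average of $P_0(F_z)$ is at least $1-\mathrm{Vol}\{f>0\}/\mathrm{Vol}(\mathcal Z)$. □

The proof of Theorem 3 uses a truncated second moment over scales, as in adaptive nonparametric testing (Spokoiny, 1996; Ingster & Suslina, 2003). The additional difficulty is that the strategy chooses where to sample. We handle it by placing the alternatives along a random walk, along which the smoothed sampling density is a martingale.

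*Proof of Theorem 3.* Put $s=T\max_iI(L_i,D_i)$, $a=\log(1/\delta)$, $\sigma^2=y_0(1-y_0)$ and $f_i(x)=(D_i-L_i|x|)_+$. For $z\in\mathcal S$, the function $y_0+f_i(\cdot-z)$ belongs to class $i$. Fix $\eta>0$ small in terms of $\varepsilon$.

**Step 1: reductions.** Proposition 1 with $f=f_1$ and $\mathcal Z=\mathcal S$ gives $s\ge(1-\eta)a$ for small $c$. This proves the theorem when $\log n\le\eta a$.

Assume from now on that $\log n>\eta a$. Taking $c$ small then forces $n$ to be large. We may also assume $s=O(\log n)$, since otherwise the conclusion holds. Below, $o(1)$ refers to $n\to\infty$ and is uniform over classes and strategies.

Let $z$ be uniform on $\mathcal S$. Under $P_0$, all pulls and the output avoid the ball $B(z,r_n)$ with probability at least $1-(T+1)v_dr_n^d/V$. This event has the same probability under $y_0+f_n(\cdot-z)$, where it implies failure. Since $\delta\le1/2$, we obtain $Tr_n^d\ge V/(4v_d)$.

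Let $g=\lceil20\log_2n\rceil$ and $N=\lfloor n/g\rfloor-1$. Keep only the classes $g,2g,\dots,Ng$, and relabel them $1,\dots,N$. Then

$$r_1\le n^{-20},\qquad r_{i+1}\le n^{-20}r_i,\qquad D_i^2=O\big(s/(Tr_i^d)\big)=o(1).\tag{11}$$

The last estimate uses Pinsker's inequality and $Tr_N^d=\Omega(n^{20})$. Thus $\mathrm{kl}(p,q)=(1+o(1))(p-q)^2/(2\sigma^2)$ for all means that occur below.

**Step 2: sampling effort along a random walk.** Let $k_i=f_i^2/\int f_i^2$, and define the dilated density

$$k_i^+(x)=(1+1/n)^{-d}\,k_i\big(x/(1+1/n)\big).$$

For $|w|\le r_i/n$, the triangle inequality gives $k_i^+(x-w)\ge(1+1/n)^{-d-2}k_i(x)$. By (11), the convolution $k_{i+1}^+*\dots*k_N^+$ is supported within distance $r_i/n$ of the origin. Therefore

$$H_i:=k_i^+*\dots*k_N^+\ge(1-o(1))\,k_i.\tag{12}$$

Draw $Z_1$ uniformly from $\mathcal S$, and set $Z_{i+1}=Z_i+\xi_i$, with independent steps $\xi_i$ of density $k_i^+$. Each $Z_i$ has density at most $1/V$ and lies within $3r_1$ of $\mathcal S$. Compactness of $\mathcal S$ then gives $\mathbb P[Z_i\notin\mathcal S]=o(1)$.

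Write $f_{i,t}=f_i(x_t-Z_i)$ and $B_i=B(Z_i,r_i)$. Fix $s'\ge s$ with $s'=O(\log n)$. Let $A$ be the event that, for every $i\le N$,

$$\sum_t\frac{f_{i,t}^2}{2\sigma^2}\le s',\qquad\#\{t:x_t\in B_i\}\le n^2Tr_i^d,\qquad x^{(T)}\notin B_i.\tag{13}$$

Under $P_0$, the interaction is independent of $Z=(Z_i)$. Given the interaction,

$$U_i=\frac VT\sum_tH_i(x_t-Z_i)$$

is a nonnegative martingale in $i$, because $H_i=k_i^+*H_{i+1}$. Its mean is at most one. By (12), the first sum in (13) is at most $(1+o(1))sU_i$.

The maximal inequality shows that the first condition in (13) fails for some $i$ with probability at most $s/s'+o(1)$. By the density bound and Markov's inequality, the second fails for some $i$ with probability $O(N/n^2)$. The third fails for some $i$ with probability $O(r_1^d)$. Hence

$$\mathbb E_ZP_0(A)\ge1-s/s'-o(1).\tag{14}$$

**Step 3: faint alternatives go unnoticed.** Fix $\lambda\in(0,1]$ with $\lambda^2s'\le(1-\eta)\log n$, and fix $Z$. Let $Q_i$ be the law under $y_0+\lambda f_i(\cdot-Z_i)$. Its likelihood ratio against $P_0$ after $t$ rounds is

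$$R_i(t)=\prod_{u\le t}\left(1+\frac{\lambda f_{i,u}(X_u-y_0)}{\sigma^2}\right).$$

Let $\tau\le T$ be the last round up to which the first two conditions of (13) hold for all $i$. Include the strategy's random seed in the filtration. The next pull is then known in advance, so $\tau$ is a stopping time. On $A$ we have $\tau=T$.

Stop $R_i$ at $\tau$ or when it first reaches $M=n^{1-\eta/2}$, whichever comes first, and call the stopped value $\tilde R_i$. Then $\mathbb E_0\tilde R_i=1$ and $\tilde R_i\le2M$.

Under $Q_i$, the conditional means of the increments of $\log R_i$ up to $\tau$ sum to at most $(1-\eta+o(1))\log n$. Their conditional variances sum to $O(\log n)$. Kolmogorov's inequality gives

$$Q_i(\tilde R_i\ge M)=o(1).\tag{15}$$

Now let $i<k$. Under $P_0$, the product of the two stopped ratios has conditional growth factor $1+\lambda^2f_{i,t}f_{k,t}/\sigma^2$ while both are running, and factor one afterwards. By (11) and the definition of $\tau$,

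$$\sum_{t\le\tau}f_{i,t}f_{k,t}\le D_iD_k\,n^2Tr_k^d=O\big(sn^2(r_k/r_i)^{d/2}\big)=o(1).$$

Thus $\mathbb E_0[\tilde R_i\tilde R_k]\le1+o(1)$. For $W=N^{-1}\sum_i\tilde R_i$, we obtain

$$\mathbb E_0(W-1)^2\le2M/N+o(1)=o(1).$$

On $A\cap\{\tilde R_i<M\}$ we have $\tilde R_i=R_i(T)$. Also, $\mathbb E_0[\tilde R_i\mathbf 1\{\tilde R_i\ge M\}]=Q_i(\tilde R_i\ge M)$. Together with (15), this gives, uniformly in $Z$,

$$\frac1N\sum_iQ_i(A)\ge\mathbb E_0[W\mathbf 1_A]-o(1)\ge P_0(A)-o(1).$$

Average over $Z$, apply (14), and discard the pairs $(Z,i)$ with $Z_i\notin\mathcal S$. We conclude that some $Z$ and $i$ satisfy

$$Z_i\in\mathcal S\qquad\text{and}\qquad Q_i(A)\ge1-s/s'-o(1).\tag{16}$$

**Step 4: two applications of (16).** We first show that $s\ge(1-3\eta)\log n$. If $s<(1-\eta)\log n$, take $s'=(1-\eta)\log n$ and $\lambda=1$. Then $Q_i$ is the law under an instance of class $i$, and $A$ implies failure. Hence $\delta\ge1-s/s'-o(1)$, which proves the claim when $\delta\le\eta$.

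Next take $s'=(1+\eta)s$, and define $\lambda\le1$ by $\lambda^2s'=(1-3\eta)\log n$. By (16), there are $Z$ and $i$ with $Z_i\in\mathcal S$ and $Q_i(A)\ge\eta/2$. Let $P_i$ be the law under the full alternative $y_0+f_i(\cdot-Z_i)$, so that $P_i(A)\le\delta$.

Consider the log-likelihood ratio of $Q_i$ against $P_i$, stopped at $\tau$. Under $Q_i$, the conditional means of its increments sum to at most $(1+o(1))(1-\lambda)^2s'$, and their conditional variances sum to $O(\log n)$. By Chebyshev's inequality, it is at most $(1-\lambda)^2s'+o(\log n)$ with $Q_i$-probability $1-o(1)$. Since $\tau=T$ on $A$,

$$\delta\ge P_i(A)\ge\frac\eta4\exp\big(-(1-\lambda)^2s'-o(\log n)\big).$$

Taking logarithms and square roots gives

$$\sqrt{(1+\eta)s}=(1-\lambda)\sqrt{s'}+\lambda\sqrt{s'}\ge\sqrt a+\big(\sqrt{1-3\eta}-o(1)\big)\sqrt{\log n}.$$

Choosing $\eta$ and then $c$ sufficiently small proves the theorem. □
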